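# On the Gap Between the Kantorovich and Beckmann Problems on Connection Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an ordinary graph, a minimum cost flow between two measures costs exactly as much as moving mass along paths between their supports. We ask how badly this can fail on a connection graph, where vectors are moved by parallel transport. For every weighted graph and every set of support nodes, we determine the largest possible ratio of the two costs to within a factor of 36. It is $\sqrt\rho$, where $\rho$ is the maximal negative Euler characteristic per unit length of a subgraph, and length is measured relative to the distance from the support. Up to a universal constant, this ratio already occurs in dimension $\rho^2$, however large the graph. In particular, the worst ratio on unweighted graphs with $n$ nodes has order $\sqrt n$, even for planar graphs and vector fields supported at one node.

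**Keywords:** connection graphs, optimal transport, Lipschitz extension, Euler characteristic.

## 1. Introduction and Related Work

The 1-Wasserstein distance on a graph has two classical descriptions. In the Kantorovich problem, each piece of mass travels along its own path between the supports of the two measures. In the Beckmann problem [1], one pays only for the net flow across each edge. The two values agree, so a sparse flow problem computes a distance whose meaning is given by paths.

A connection graph carries an orthogonal matrix on each edge, and serves for example as a discrete model of a tangent bundle [16]. Robertson, Kohli, Mishne and Cloninger [15] extended the Beckmann problem to vector fields on such graphs, studied its feasibility and duality, and interpreted its value as an optimal parallel transport cost. They did not extend the Kantorovich problem. We ask whether their cost is comparable to the cost of actually parallel transporting vectors along paths between the supports.

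The dual question concerns Lipschitz extension, as in Ciosmak's theory of transport for vector measures [4]. For the trivial connection, extension theorems give a favourable answer. The ratio of the two costs is $O(\sqrt{\log k})$ for $k\ge2$ support nodes [10], it is bounded on trees [12] and planar graphs [11], and its worst value in dimension $d$ is the projection constant of $\mathbb R^d$ [14]. Cycle spaces and graphs with at most one cycle also appear in recent work on extension without a connection [3, 17].

A general connection requires the extension to be *equivariant* on the universal covering tree. The closest precedent we know is in group theory. An isometric action on an infinite-dimensional Hilbert space can have sublinear orbit growth without having almost fixed points [5, Proposition 3.9], whereas this is impossible in finite dimensions [2, Proposition 1.10]. Our results measure an obstruction of this kind on each individual weighted graph.

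### 1.1. Summary of Main Results

Let $S$ be a set of nodes containing the supports, and let $r(i)$ be the distance from node $i$ to $S$. For an edge $e=\{i,j\}$ of length $w_e$, put
$$\ell_e=r(i)+w_e+r(j),\qquad \theta_e=w_e/\ell_e .$$
Our parameter is
$$\rho=\rho(G,S)=\max\left\{1,\ \max_{H}\frac{|E(H)|-|V(H)|}{\sum_{e\in E(H)}\theta_e}\right\},$$
where $H$ ranges over the subgraphs of $G-S$ with at least one edge. Let $\Gamma_d(G,S)$ be the worst ratio of the Kantorovich cost to the Beckmann cost among $d$-dimensional connections (Definition 1.1).

First, we show that for every $G$ and $S$,
$$\sqrt\rho\ \le\ \sup_d\Gamma_d(G,S)\ \le\ 36\sqrt\rho$$
(Theorems 2.1 and 3.1). Second, we show that the dimension needed depends on $\rho$ alone. There is a universal $c>0$ such that
$$c\min\{\sqrt\rho,\ d^{1/4}\}\ \le\ \Gamma_d(G,S)\ \le\ \min\{36\sqrt\rho,\ \sqrt d\}$$
(Theorem 3.2 and Proposition 2.4). Thus $\Gamma_d\asymp\sqrt\rho$ whenever $d\ge\rho^2$. Along any family of triples $(G,S,d)$, the two costs are uniformly comparable for all connections if and only if $\min\{\rho,d\}$ is bounded.

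### 1.2. Organization of this paper

The rest of this section defines the two problems and dualizes their comparison. Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 evaluates $\rho$ in examples. A random matrix lemma is proved in Appendix A.

### 1.3. Graph theory preliminaries

Throughout, $G=(V,E,w)$ is a finite connected graph with positive edge lengths, and $S\subseteq V$ is nonempty. A *path* is a sequence $P=(i_0,\dots,i_k)$, $k\ge0$, of successively adjacent nodes, with repetitions allowed. It is an *$S$-path* if $i_0,i_k\in S$. We write $w(P)$, $\theta(P)$ and $\theta(H)$ for sums over edges, with multiplicity in the case of paths.

The number $\ell_e$ is the length of a shortest $S$-path through $e$. If $i$ is an endpoint of $e$, then
$$2r(i)\le \ell_e\le 2r(i)+2w_e. \tag{1}$$
With $\operatorname{ex}(H)=|E(H)|-|V(H)|$, the definition of $\rho$ gives
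$$\operatorname{ex}(H)\le\rho\,\theta(H)\quad\text{for every subgraph }H\subseteq G-S. \tag{2}$$

A *connection* assigns a matrix $\sigma_{ij}\in\mathbb O(d)$ to each ordered pair of adjacent nodes, with $\sigma_{ji}=\sigma_{ij}^{-1}$. We set $\sigma_P=\sigma_{i_0i_1}\cdots\sigma_{i_{k-1}i_k}$. After orienting the edges, the incidence matrix $B$ is determined by $(B^\top\phi)(i,j)=\phi(i)-\sigma_{ij}\phi(j)$. A field $\phi:V\to\mathbb R^d$ is *$C$-Lipschitz* if $\|\phi(i)-\sigma_{ij}\phi(j)\|\le Cw_{ij}$ on every edge. All vector norms are Euclidean.

The Beckmann cost and its dual [15, Theorem 3.1] are
$$\mathcal W_1^\sigma(\alpha,\beta)=\inf_{BJ=\alpha-\beta}\sum_e w_e\|J(e)\|=\sup_{\phi\ 1\text{-Lipschitz}}\langle\phi,\alpha-\beta\rangle, \tag{3}$$
where the value $+\infty$ is allowed.

### 1.4. The Kantorovich problem on connection graphs

**Definition 1.1.** A *shipment* consists of an $S$-path $P$, from $i$ to $j$ say, and a vector $u\in\mathbb R^d$. Its *effect* is the field $\delta_iu-\delta_j\sigma_P^\top u$, and its *cost* is $w(P)\|u\|$. For $\alpha,\beta$ supported in $S$, let $\mathcal K^\sigma(\alpha,\beta)$ be the infimal total cost of finitely many shipments whose effects sum to $\alpha-\beta$.

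The *gap* $\Gamma_d=\Gamma_d(G,S)$ is the least $C\ge1$ such that $\mathcal K^\sigma\le C\,\mathcal W_1^\sigma$ for all such $\alpha,\beta$ and all $d$-dimensional connections $\sigma$.

Every shipment defines a flow of no greater cost, so $\mathcal W_1^\sigma\le\mathcal K^\sigma$. Call $f:S\to\mathbb R^d$ *admissible* if
$$\|f(i)-\sigma_Pf(j)\|\le w(P)\quad\text{for every $S$-path $P$ from $i$ to $j$.}$$

**Proposition 1.2.** *For a fixed $\sigma$, the inequality $\mathcal K^\sigma\le C\,\mathcal W_1^\sigma$ holds if and only if every admissible $f$ has a $C$-Lipschitz extension to $V$.*

*Proof.* As a function of $\alpha-\beta$, the cost $\mathcal K^\sigma$ is a seminorm on a subspace of $(\mathbb R^d)^S$ and is infinite elsewhere. It is therefore the supremum of the linear functionals below it. Testing on single shipments shows that these are exactly the admissible $f$. So $\mathcal K^\sigma$ is the support function of the admissible set.

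By (3), $C\,\mathcal W_1^\sigma$ is the support function of the set of restrictions to $S$ of $C$-Lipschitz fields. That set is convex, and it is closed because it is the sum of a compact set and a subspace. Inclusion of closed convex sets is equivalent to inequality of their support functions. ∎

Appending a trivial coordinate to $\sigma$ shows that $\Gamma_d\le\Gamma_{d+1}$.

## 2. Upper bounds for the gap on connection graphs

Fix $\sigma$ and an admissible $f$. Let $\mathcal P_i$ be the set of paths from $i$ to $S$. For $P\in\mathcal P_i$ ending at $j$, put $u_P=\sigma_Pf(j)$. Admissibility gives
$$\|u_P-u_{P'}\|\le w(P)+w(P')\qquad(P,P'\in\mathcal P_i). \tag{4}$$

### 2.1. An upper bound for a fixed graph

**Theorem 2.1.** *For every $d$, we have $\Gamma_d(G,S)\le36\sqrt\rho$.*

We first construct a Hölder extension, and then smooth it along a random orientation of the edges. The first lemma adapts the minimax argument behind Kirszbraun's theorem and the Hölder continuity of circumcentres. The second is a fractional form of Hakimi's orientation theorem [8].

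**Lemma 2.2.** *There is an extension $g:V\to\mathbb R^d$ of $f$ such that every path $Q$ from $i$ to $j$ satisfies*
$$\|g(i)-\sigma_Qg(j)\|^2\le12\,w(Q)\,\big(r(i)+w(Q)\big).$$

*Proof.* Define
$$\Phi_i(z)=\sup_{P\in\mathcal P_i}\big(\|z-u_P\|^2-2w(P)^2\big).$$
By (4), only finitely many paths matter when $z$ ranges over a bounded set. Hence $\Phi_i$ is finite, strictly convex and coercive. Let $g(i)$ be its minimizer and $m_i$ its minimum. If $i\in S$, then $\Phi_i(z)\ge\|z-f(i)\|^2$ and $\Phi_i(f(i))\le0$, so $g(i)=f(i)$.

By the optimality condition, $g(i)$ is a convex combination of those $u_P$ which attain the supremum at $g(i)$. Thus there is a random $P\in\mathcal P_i$ with
$$g(i)=\mathbb E u_P,\qquad m_i=\mathbb E\|g(i)-u_P\|^2-2L^2,\qquad\text{where } L^2=\mathbb E\,w(P)^2 .$$
Let $P_0\in\mathcal P_i$ be a shortest path. It gives $m_i\ge-2r(i)^2$. Also, by (4),
$$\mathbb E\|g(i)-u_P\|^2\le\mathbb E\|u_{P_0}-u_P\|^2\le(L+r(i))^2.$$
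Therefore $2(L^2-r(i)^2)\le(L+r(i))^2$, which gives $L\le3r(i)$.

Put $q=w(Q)$ and $\Delta=\|g(i)-\sigma_Qg(j)\|$. Test $\Phi_j(g(j))$ on the path which follows $Q$ backwards and then $P$:
$$m_j\ge\mathbb E\big[\|\sigma_Qg(j)-u_P\|^2-2(q+w(P))^2\big]\ge\Delta^2+m_i-12q\,r(i)-2q^2 .$$
Adding the inequality with $i$ and $j$ exchanged yields $\Delta^2\le6q(r(i)+r(j))+2q^2$. Finally, $r(j)\le r(i)+q$. ∎

**Lemma 2.3.** *There is a random assignment, to each node of $G-S$, of at most one incident edge of $G-S$, such that each edge $e$ of $G-S$ is left unassigned with probability at most $\rho\theta_e$.*

*Proof.* Put $x_e=(1-\rho\theta_e)_+$. Let $F$ be any set of edges of $G-S$. Applying (2) to the edges of $F$ with $x_e>0$ gives $\sum_{e\in F}x_e\le|V(F)|$.

By the max-flow min-cut theorem, each $x_e$ can be split between the endpoints of $e$ so that every node receives at most 1. This is a fractional matching in the bipartite node–edge incidence graph, and hence a convex combination of matchings. Choose a matching at random accordingly. It covers $e$ with probability $x_e$. ∎

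*Proof of Theorem 2.1.* Put $\Lambda=\sqrt{12\rho}$ and $s_i=r(i)/\rho$. Since $\rho\ge1$, Lemma 2.2 gives
$$\|g(i)-\sigma_Qg(j)\|\le\Lambda\big(w(Q)+s_i/2\big). \tag{5}$$

Fix an assignment. Starting from $i\notin S$, repeatedly leave the current node by its assigned edge, stopping if it has none. For $t\ge0$, let $Q$ be the longest initial segment of this route with $w(Q)\le t$. Put $\gamma_i(t)=\sigma_Qg(j)$, where $j$ is the last node of $Q$. Define
$$\psi(i)=\frac1{s_i}\int_0^{s_i}\gamma_i(t)\,dt\quad(i\notin S),\qquad\psi=f\ \text{ on }S .$$
By (5), $\|\gamma_i(t)-g(i)\|\le\Lambda(t+s_i/2)$, so $\|\psi(i)-g(i)\|\le\Lambda s_i$. Every edge $e=\{i,j\}$ therefore satisfies
$$\|\psi(i)-\sigma_{ij}\psi(j)\|\le\Lambda\Big(w_e+s_i+s_j+\tfrac12\min\{s_i,s_j\}\Big)\le\Lambda\Big(w_e+\frac{5\ell_e}{4\rho}\Big). \tag{6}$$

Suppose now that $e$ is assigned to $i$. Then $\sigma_{ij}\gamma_j(t)=\gamma_i(t+w_e)$. Put $T=w_e+s_j$. The vectors $\psi(i)$ and $\sigma_{ij}\psi(j)$ are the averages of the same function $\gamma_i$ over $[0,s_i]$ and $[w_e,T]$.

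Since $|s_i-s_j|\le w_e$, both intervals lie in $[0,T]$, and their intersection has length at least $T-3w_e$. Both uniform densities are at least $1/T$ on the intersection, so their $L^1$ distance is at most $6w_e/T$. On $[0,T]$ we have $\|\gamma_i-g(i)\|\le\frac32\Lambda T$. Hence
$$\|\psi(i)-\sigma_{ij}\psi(j)\|\le9\Lambda w_e. \tag{7}$$

Let $\phi=\mathbb E\psi$, with the assignment drawn from Lemma 2.3. Then $\phi$ extends $f$. On an edge of $G-S$, (6) and (7) give
$$\|\phi(i)-\sigma_{ij}\phi(j)\|\le9\Lambda w_e+\rho\theta_e\cdot\frac{5\Lambda\ell_e}{4\rho}=\frac{41}4\Lambda w_e\le36\sqrt\rho\,w_e .$$
An edge meeting $S$ has $\ell_e\le2w_e$ by (1), so (6) alone suffices there. Proposition 1.2 completes the proof. ∎

### 2.2. An upper bound for a fixed dimension

The classical argument presented in [14] is rotation invariant, so it applies unchanged to connections. We include it for completeness. Integrals below are over the unit sphere of $\mathbb R^d$ with its uniform probability measure.

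**Proposition 2.4.** *We have $\Gamma_d\le\lambda_d:=d\int|y_1|\,dy\le\sqrt d$.*

*Proof.* For a unit vector $y$, let $h_i(y)=\inf_{P\in\mathcal P_i}(\langle u_P,y\rangle+w(P))$. By (4) this function is bounded, and it equals $\langle f(i),y\rangle$ when $i\in S$. Prepending an edge to a path shows that $|h_i(\sigma_{ij}y)-h_j(y)|\le w_{ij}$. Hence $\phi(i)=d\int h_i(y)\,y\,dy$ is a $\lambda_d$-Lipschitz extension of $f$. ∎

In particular, the two costs agree when $d=1$ and differ by a factor of at most $4/\pi$ when $d=2$.

## 3. Lower bounds for the gap on connection graphs

**Theorem 3.1.** *There is a finite $d$ for which $\Gamma_d(G,S)\ge\sqrt\rho$.*

**Theorem 3.2.** *There is a universal $c>0$ such that $\Gamma_d(G,S)\ge c\min\{\sqrt\rho,d^{1/4}\}$ for all $G$, $S$ and $d$.*

### 3.1. Affine connections

An *affine connection* consists of isometries $\tau_{ij}(z)=\sigma_{ij}z+b_{ij}$ of $\mathbb R^d$, with $\tau_{ji}=\tau_{ij}^{-1}$. We define $\tau_P$ by composition. The quantity $\|\tau_P(0)\|$ is subadditive under concatenation of paths. The *error* of a field $\phi$ on an edge $\{i,j\}$ is $\|\phi(i)-\tau_{ij}\phi(j)\|$.

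**Lemma 3.3.** *Let $\tau$ be a $d$-dimensional affine connection on $G$ with $\|\tau_P(0)\|\le w(P)$ for every $S$-path $P$. Then some field vanishing on $S$ has error at most $\Gamma_{d+1}w_e$ on every edge $e$.*

*Proof.* We approximate $\mathbb R^d$ by a large sphere. Let $\nu$ be the last basis vector of $\mathbb R^{d+1}$. For each oriented edge $(i,j)$, put
$$\sigma^R_{ij}=\exp\!\big((b_{ij}\nu^\top-\nu b_{ij}^\top)/R\big)(\sigma_{ij}\oplus1),\qquad\tau^R_{ij}(z)=\sigma_{ij}^R(R\nu+z)-R\nu ,$$
and use inverses on the reversed edges. Then $\tau^R_{ij}\to\tau_{ij}\times\mathrm{id}$ as $R\to\infty$.

Fix $\varepsilon>0$ and let $\ell=\max_e\ell_e$. There are finitely many $S$-paths of length at most $\ell/\varepsilon+2\ell$. For large $R$, all of them satisfy $\|\tau^R_P(0)\|\le(1+\varepsilon)w(P)$.

Cut an arbitrary $S$-path $P$ into pieces of length at most $\ell/\varepsilon+\ell$, all but the last having length at least $\ell/\varepsilon$. At each cut insert a shortest path to $S$ followed by its reverse. This leaves $\tau_P^R$ unchanged and, by (1), adds length at most $\varepsilon w(P)$. Subadditivity now gives
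$$\|R\nu-\sigma_P^RR\nu\|=\|\tau_P^R(0)\|\le(1+\varepsilon)^2w(P).$$

So the constant $R\nu/(1+\varepsilon)^2$ is admissible for $\sigma^R$. By Proposition 1.2, there is a field $\phi_R$ vanishing on $S$ such that $R\nu+\phi_R$ is $(1+\varepsilon)^2\Gamma_{d+1}$-Lipschitz. Equivalently, $\phi_R$ has $\tau^R$-error at most $(1+\varepsilon)^2\Gamma_{d+1}w_e$. Since $G$ is connected, these fields are bounded. Take a subsequential limit as $R\to\infty$ and $\varepsilon\to0$, and discard the last coordinate. ∎

The next lemma passes from the lengths $w$ to the relative lengths $\theta$.

**Lemma 3.4.** *Let $\tau$ be a $d$-dimensional affine connection on $G-S$ with $\|\tau_P(0)\|\le1+\theta(P)$ for every path $P$ in $G-S$. Then some field on $G-S$ has error at most $15\,\Gamma_{d+1}\theta_e$ on every edge $e$.*

*Proof.* Define $\tau'_{ij}(z)=\sigma_{ij}z+\ell_eb_{ij}$ on the edges $e=\{i,j\}$ of $G-S$, and let $\tau'$ be the identity on the other edges of $G$. We claim that $\|\tau'_P(0)\|\le3w(P)$ whenever $P$ starts in $S$.

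By subadditivity we may assume that no interior node of $P$ lies in $S$. Let $e_1,\dots,e_k$ be the successive edges of $P$ in $G-S$. Then $\tau'_P(0)=\sum_a\ell_{e_a}y_a$, where $y_a=\sigma_{e_1}\cdots\sigma_{e_{a-1}}b_{e_a}$. By hypothesis, $\|\sum_{a\in I}y_a\|\le1+\sum_{a\in I}\theta_{e_a}$ for every interval $I$.

Let $n(h)$ be the number of maximal intervals in $\{a:\ell_{e_a}>h\}$. Integrating over $h>0$ and using (1), we obtain
$$\|\tau'_P(0)\|\le\int_0^\infty n(h)\,dh+\sum_aw_{e_a}=\ell_{e_1}+\sum_{a<k}(\ell_{e_{a+1}}-\ell_{e_a})_++\sum_aw_{e_a}\le3w(P).$$
This proves the claim.

Write $\Gamma=\Gamma_{d+1}$. After rescaling, Lemma 3.3 gives a field $\phi$ vanishing on $S$ with $\tau'$-error at most $3\Gamma w_e$. Following a shortest path from $S$ to $i$ and using the claim, we get $\|\phi(i)\|\le6\Gamma r(i)$.

Put $\psi(i)=\phi(i)/(2r(i))$. By (1), $\|\psi(i)-\phi(i)/\ell_e\|\le6\Gamma\theta_e$ at both endpoints of $e$. The field $\phi/\ell_e$ has $\tau$-error at most $3\Gamma\theta_e$ on $e$, so $\psi$ has error at most $15\Gamma\theta_e$. ∎

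We will construct affine connections on covers. A $D$-dimensional affine connection on an $N$-sheeted cover *induces* one on the base graph, with fibre $(\mathbb R^D)^N$, by letting each edge act through its $N$ lifts. We give this fibre the norm $\|z\|^2=\frac1N\sum_a\|z_a\|^2$. Fields on the base are then the same as fields on the cover. The squared error on an edge, and the quantity $\|\tau_P(0)\|^2$ for a path, are the averages of the corresponding quantities over the lifts.

### 3.2. A lower bound in unrestricted dimension

We use a weighted finite version of Haagerup's cocycle [7]. The dimension count below is related to Lemma 2.3 in the way that the first $\ell^2$-Betti number is related to cost in Gaboriau's theory [6].

*Proof of Theorem 3.1.* Since free groups are residually finite, $G$ has a finite cover $\hat G$ in which every simple cycle has length at least $\max_e\ell_e$. Let $N$ be its number of sheets. Take orthonormal vectors $\xi_{\hat e}$ indexed by the edges of $\hat G$. Let each lift $\hat e$ of $e$ act by translation by $\pm\sqrt{w_e\ell_e}\,\xi_{\hat e}$, according to the direction of travel. Let $\tau$ be the induced affine connection on $G$, and let $d$ be its dimension.

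By loop erasure, a lift of an $S$-path decomposes into backtracks, simple cycles, and one simple path with the same endpoints. Backtracks contribute no translation. Each remaining piece $Q$ has distinct edges, and each of these satisfies $\ell_e\le w(Q)$. For a cycle this follows from the choice of $\hat G$. For the path it holds because its projection is an $S$-path.

The translation contributed by $Q$ therefore has squared norm $\sum_{\hat e\in Q}w_e\ell_e\le w(Q)^2$. Summing over the pieces shows that $\tau$ satisfies the hypothesis of Lemma 3.3.

Let $\phi$ be the field given by that lemma, viewed on $\hat G$. Given $H\subseteq G-S$, let $Z$ be the span of the values of $\phi$ above $V(H)$, so that $\dim Z\le N|V(H)|$. For $e\in E(H)$, dividing the squared error bound by $w_e\ell_e$ gives
$$\frac1N\sum_{\hat e\text{ above }e}\operatorname{dist}(\xi_{\hat e},Z)^2\le\Gamma_{d+1}^2\,\theta_e .$$
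Sum over $e\in E(H)$. By orthonormality, the left side is at least $|E(H)|-\dim Z/N\ge\operatorname{ex}(H)$. Thus $\operatorname{ex}(H)\le\Gamma_{d+1}^2\theta(H)$ for every $H$, and so $\rho\le\Gamma_{d+1}^2$. ∎

### 3.3. A lower bound for a fixed dimension

The preceding dimension grows with the graph. To control it, we replace orthogonal translations by random isometries. The following lemma is proved in Appendix A.

**Lemma 3.5.** *There is a universal $C_1$ with the following property. Let $t\ge1$ be an integer, and let $X$ be a directed multigraph, loops allowed, with $m\ge1$ edges and at most $17m/18$ nodes. Then there are $D\le C_1t^2$ and isometries $(T_e)_{e\in E(X)}$ of $\mathbb R^D$ such that:*

*(i) every product of at most $t$ of the maps $T_e^{\pm1}$ moves the origin by at most $4\sqrt t$;*

*(ii) for every $\psi:V(X)\to\mathbb R^D$, some edge $e=(i,j)$ has $\|\psi(i)-T_e\psi(j)\|\ge1/30$.*

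*Proof of Theorem 3.2.* We may assume $\rho>1$. Let $1\le t\le\rho$ be an integer. We will show that $\Gamma_{3D+1}\ge c'\sqrt t$ for some $D\le C_1t^2$ and a universal $c'>0$. Since $\Gamma_d$ is nondecreasing and at least 1, this implies the theorem. Put $\eta=\rho\theta$.

**Step (i): an extremal subgraph.** Choose $H\subseteq G-S$ with $x:=\operatorname{ex}(H)=\eta(H)\ge1$. By (2), every component of $H$ satisfies $\operatorname{ex}=\eta$, so we may take $H$ connected. It has no leaf, since deleting a leaf would violate (2).

Call the nodes of degree at least three in $H$ *branch nodes*. They cut $H$ into paths, possibly closed, which we call *threads*. If there are $v$ branch nodes and $m$ threads, then $m-v=x$ and $2m\ge3v$. Hence $v\le2x$ and $m\le3x$. Deleting the edges and interior nodes of a thread lowers $\operatorname{ex}$ by one, so (2) shows that every thread has $\eta$-length at most 1.

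Call a thread *long* if its $\eta$-length is at least $1/36$, and *short* otherwise. Orient each long thread and *mark* one edge containing its $\eta$-midpoint.

**Step (ii): marked edges are separated.** We claim that a non-backtracking path $P$ in $G-S$ crosses marked edges at most $1+36\eta(P)$ times. Consider the part of $P$ between the midpoints at two consecutive crossings.

If this part stays in $H$, it traverses two halves of long threads, and so has $\eta$-length at least $1/36$. Otherwise it contains an excursion which starts and ends in $V(H)$ and uses only edges outside $H$. Add this excursion to $H$. Every new node meets at least two new edges, and some new edge meets $H$, so $\operatorname{ex}$ increases by at least one. By (2), the excursion has $\eta$-length at least 1. This proves the claim.

**Step (iii): contracting short threads.** Let $H_0$ consist of the branch nodes and the short threads. Suppose that $p$ of its components are trees and $q$ are not, and that there are $m_L$ long threads. Applying (2) to the components which are not trees gives
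$$x-m_L=\operatorname{ex}(H_0)\le-p+\eta(H_0)\le-p+x/12 .$$
Thus $m_L-p\ge11x/12$. Also $q\le x+1\le2x$, because the cycle space of $H$ has dimension $x+1$.

In each of the $q$ components choose one edge lying on a cycle. Let $\hat G$ be the three-sheeted cover of $G-S$ in which the chosen edges permute the sheets cyclically and all other edges preserve them. The preimage of $H_0$ has $3p+q$ components and at most $6x$ branch nodes.

View this preimage as a multigraph whose edges are threads, and take a rooted spanning tree of each component. Some residue class of depths modulo 24 contains at most $x/4$ branch nodes. Declare these nodes to be roots as well. Assign every branch node to its nearest ancestor which is a root, possibly itself. The path between them has $\eta$-length less than 1.

Let $X$ have the roots as its nodes. For each lift of a long thread, give $X$ an edge joining the roots assigned to its ends. Then $|E(X)|=3m_L\le9x$, and
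$$|E(X)|-|V(X)|\ge3(m_L-p)-q-\frac x4\ge\frac x2\ge\frac{|E(X)|}{18}.$$
Each edge of $X$ corresponds to a path in $\hat G$ of $\eta$-length at most 3 which crosses exactly one marked edge.

**Step (iv): the connection.** Apply Lemma 3.5 to $X$, and put $\kappa=\sqrt t/(144\rho)$. Give the marked edge of the lifted thread $e$ the isometry $z\mapsto\kappa T_e(z/\kappa)$. Give all other edges of $\hat G$ the identity. Let $\tau$ be the induced affine connection on $G-S$, which has dimension $3D$.

Removing backtracks from $P$ does not change $\tau_P$. Split the remaining marked crossings into groups of at most $t$. Step (ii), Lemma 3.5(i) and $t\le\rho$ give
$$\|\tau_P(0)\|\le4\kappa\sqrt t\,\Big(1+\frac{36\rho\,\theta(P)}t\Big)\le1+\theta(P).$$
By Lemma 3.4, some field on $\hat G$ has error at most $15\sqrt3\,\Gamma_{3D+1}\eta_e/\rho$ on each lift of each edge $e$. Restrict it to the roots, and sum the errors along the paths from Step (iii). Lemma 3.5(ii) then yields
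$$\kappa/30\le45\sqrt3\,\Gamma_{3D+1}/\rho .$$
Hence $\Gamma_{3D+1}\ge c'\sqrt t$. ∎

**Remark 3.6.** We do not determine the exact order of $\Gamma_d$ when $d$ is much smaller than $\rho^2$. If Lemma 3.5 holds with $D=O(t)$, the same proof gives $\Gamma_d\asymp\sqrt{\min\{\rho,d\}}$ for all $G$, $S$ and $d$.

## 4. Examples

**Example 4.1 (One cycle versus two).** Suppose that every component of $G-S$ contains at most one simple cycle. Then $\rho=1$, and $\mathcal K^\sigma\le36\,\mathcal W_1^\sigma$ for all edge lengths, dimensions and connections.

Otherwise some $H\subseteq G-S$ has $\operatorname{ex}(H)\ge1$. Shrinking the edges of $H$ sends $\theta(H)$ to zero, and so $\rho\to\infty$. For every $d$, suitable edge lengths on this fixed graph then give $\Gamma_d\ge cd^{1/4}$.

**Example 4.2 (Unit weights).** With unit weights, $\rho\le\max_e\ell_e\le2n$, where $n=|V|$. Now join a single support node to a copy of $K_4$ by a path of length $n-4$. Taking $H=K_4$ gives $\rho\ge2(n-4)/3$.

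The worst gap on unweighted graphs with $n$ nodes is therefore $\Theta(\sqrt n)$. It occurs on a planar graph, with $|S|=1$ and $d=n^2$. Thus neither the bound in terms of $|S|$ from [10] nor the planar bound from [11] extends to connection graphs.

**Example 4.3 (Lattice graph).** Let $G$ be a square grid with unit weights, let $S$ be arbitrary, and put $R=\max_ir(i)$. Then $\rho\le2R+1$.

If $R\ge8$, take a subsquare $H$ of side $\lfloor R/4\rfloor$ containing a node farthest from $S$. It satisfies $\operatorname{ex}(H)\ge|E(H)|/4$, and its edges have $\ell_e\ge R$. Hence $\rho\ge R/4$. The worst gap over all connections is therefore of order $\sqrt{1+R}$, so up to constants it depends only on the radius of the largest region avoided by the supports.

## Appendix A. Proofs from Section 3

*Proof of Lemma 3.5.* Put $k=4\cdot18^2$, $N=Ct^2$ and $D=2N$, where $C$ is a large universal integer. Identify $\mathbb R^D$ with $\mathbb C^N$. Each $T_e$ will be one of $k$ maps $z\mapsto U_az+b_a$, where $U_a$ is unitary and $b_1,\dots,b_k$ are independent real Gaussian vectors with mean zero and covariance $I/D$.

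We use the following concentration inequality [13, Corollary 17]. Let $U_1,\dots,U_k$ be independent Haar unitaries of size $N$. If a real function $F$ of them is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius norms, then
$$\mathbb P(F\ge\mathbb EF+u)\le e^{-c_0Nu^2/L^2}, \tag{8}$$
where $c_0>0$ is universal.

**Step (i): traces.** Let the $U_a$ be independent Haar unitaries. For a word $h$ in the letters $a^{\pm1}$, write $U_h$ for the corresponding product. We claim that $|\mathbb E\operatorname{tr}U_h|\le t$ for every nonempty reduced word $h$ of length at most $t$. The proof uses the Schwinger–Dyson identity, as in [9].

The function $\operatorname{tr}U_h$ is $t\sqrt N$-Lipschitz, so by (8) its variance is at most $C_0t^2$, with $C_0$ universal. We argue by induction on the length of $h$. By conjugation and the symmetry $U_a\leftrightarrow U_a^{-1}$, we may assume that $h$ is cyclically reduced and begins with a positive letter $a$.

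For a skew-Hermitian matrix $Y$, replacing $U_a$ by $e^{sY}U_a$ does not change $\mathbb E\operatorname{tr}(YU_h)$. Differentiate at $s=0$ and sum over an orthonormal basis of such $Y$, using $\sum_YYAY=-(\operatorname{tr}A)I$. This gives
$$N\,\mathbb E\operatorname{tr}U_h=\sum\pm\,\mathbb E\big[\operatorname{tr}U_{h'}\operatorname{tr}U_{h''}\big].$$
There is one term for each later occurrence of $a^{\pm1}$. In it, $h=h'h''$ is split just before $a$ or just after $a^{-1}$. Both parts are nonempty because $h$ is cyclically reduced. By induction and Cauchy–Schwarz, $|\mathbb E\operatorname{tr}U_h|\le(C_0+1)t^3/N\le t$.

**Step (ii): short products.** A reduced word $h$ of length at most $t$ in the $k$ affine maps sends the origin to
$$A_hb=\sum_aA_{h,a}b_a .$$
Each occurrence of $a$ contributes $U_p$ to $A_{h,a}$, where $p$ is the prefix preceding it. Each occurrence of $a^{-1}$ contributes $-U_p$, where $p$ is the prefix ending with it. For fixed $a$ these prefixes are distinct, because $h$ is reduced. Hence $\|A_h\|_{\mathrm{op}}\le t$, and Step (i) gives
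$$\mathbb E\|A_h\|_F^2\le tN+t^3\le2tN$$
for the complex Frobenius norm.

The function $\|A_h\|_F$ is $t^2$-Lipschitz. By (8), it exceeds $3\sqrt{tN}$ with probability at most $e^{-c_0C^2t}$. There are at most $(2k+1)^t$ words. For large $C$ we can therefore fix the $U_a$ so that $\|A_h\|_F\le3\sqrt{tN}$ for all of them.

Now $\mathbb E_b\|A_hb\|^2=\|A_h\|_F^2/N\le9t$. Gaussian concentration gives $\mathbb P(\|A_hb\|>4\sqrt t)\le e^{-N/t}=e^{-Ct}$. So property (i) holds outside an event $\mathcal B$ of probability at most $(2k+1)e^{-C}$.

**Step (iii): the error.** Give the edges of $X$ independent uniform labels $a(e)\in\{1,\dots,k\}$, and put $T_ez=U_{a(e)}z+b_{a(e)}$. Define
$$F=\min_\psi\sum_{e=(i,j)}\|\psi(i)-T_e\psi(j)\|^2=\|M\mathbf b\|^2 .$$
Here $\mathbf b=(b_{a(e)})_e$, and $M$ is the orthogonal projection of $\mathbb R^{Dm}$ onto the orthogonal complement of
$$Z=\big\{(\psi(i)-U_{a(e)}\psi(j))_{e=(i,j)}:\ \psi:V(X)\to\mathbb R^D\big\}.$$
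From now on, traces and Frobenius norms are real. The matrix $M$ depends on the labels but not on $b$, and $\operatorname{tr}M\ge Dm/18$. By Cauchy–Schwarz, its diagonal blocks satisfy
$$\sum_e\|M_{ee}\|_F^2\ge Dm/18^2. \tag{9}$$

We next use the leave-one-out identity of least squares regression. Fix $e=(i,j)$ and all labels other than $a(e)$. Let $\psi^*$ be the least-norm minimizer of the sum defining $F$ with the term for $e$ omitted. It does not depend on $a(e)$. Its residuals on the other edges, extended by zero on $e$, form a vector orthogonal to $Z$. Therefore, when $a(e)=a$,
$$(M\mathbf b)_e=M^{(a)}\big(b_a-\psi^*(i)+U_a\psi^*(j)\big),$$
where $M^{(a)}$ is the value of $M_{ee}$ for that label.

Stack these $k$ vectors. The result differs from $(M^{(a)}b_a)_a$ by an element of
$$\big\{(M^{(a)}(y-U_az))_a:\ y,z\in\mathbb R^D\big\}.$$
This subspace has dimension at most $2D$ and does not depend on $b$. Since $\|M^{(a)}\|_{\mathrm{op}}\le1$, the expected squared distance of $(M^{(a)}b_a)_a$ from it is at least $D^{-1}\sum_a\|M^{(a)}\|_F^2-2$. Averaging over the labels gives
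$$\mathbb E\|(M\mathbf b)_e\|^2\ge\frac1D\,\mathbb E\|M_{ee}\|_F^2-\frac2k .$$
Summing over $e$ and using (9), we obtain $\mathbb EF\ge m/648$.

Finally, $F\le m\sum_a\|b_a\|^2$, so $\mathbb E[F\mathbf 1_{\mathcal B}]\le2km\,\mathbb P(\mathcal B)^{1/2}$. For large $C$, some outcome outside $\mathcal B$ therefore has $F\ge m/900$. This outcome satisfies both (i) and (ii). ∎
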